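\documentclass[a4paper,amsmath,amssymb,aps,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\id}{\mathds{1}}
\newcommand{\povm}[1]{\boldsymbol{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\macro}{\mathfrak{m}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{On an elementary proof of the generic increase of observational entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nagasawa, Kato, Wakakuwa, and Buscemi showed that a random unitary evolution brings the observational entropy of a finite-dimensional system close to its maximum with high probability, provided that the observation is coarse enough. Their proof uses L\'evy's lemma for Haar-random unitaries and a separate moment bound for approximate 2-designs. Here we derive both results from a single inequality, proved in a few lines from Jensen's inequality and the Laplace transform of an exponential random variable. The bounds are also stronger. For any fixed state in dimension $d\ge2$, any $\delta>0$, and any finite POVM whose elements have trace at least $V>0$, a Haar-random evolution leaves the observational entropy at or below $(1-\delta)\log d$ with probability at most $2d^{-\delta V/4}$. The same authors' characterization of macroscopic states is recovered from a trace identity.
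\end{abstract}

\maketitle

\section{Introduction}

The von Neumann entropy of an isolated system never changes, and so it cannot describe the approach to equilibrium. Von Neumann's own remedy was a second, \textit{macroscopic} entropy, which also counts what a coarse observation fails to resolve. He proved an H-theorem for it under assumptions that include a lower bound on the size of the phase cells~\cite{vonNeumann}. The extension of this quantity to general measurements is now studied under the name of \textit{observational entropy}~\cite{safranek,strasberg-winter,BSS}.

Nagasawa, Kato, Wakakuwa, and Buscemi~\cite{NKWB} found a counterpart of the H-theorem for random evolutions. Their main theorem bounds, for an arbitrary initial state, the probability that the observational entropy is far from maximal after a Haar-random unitary. The proof controls the entropy deficit by the largest deviation of an outcome probability, takes a union bound over the outcomes, estimates a Lipschitz constant, and invokes L\'evy's lemma on the unitary group. A companion theorem for approximate 2-designs uses instead a moment bound of Brand\~ao \textit{et al.}~\cite{brandao}. Later works have addressed related questions, namely time averages under Hamiltonian dynamics~\cite{meier,schindler} and the typicality of entropy production~\cite{strasberg-schindler}. We are not aware of another proof of these two bounds.

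In this paper we prove both bounds from first principles. Let $\chi$ be the root mean square of the relative deviations of the outcome probabilities from their values in the maximally mixed state. The entropy deficit is at most $\log(1+\chi^2)$. Our main observation is that the right quantity to average is $\cosh(\theta\chi)$. It grows exponentially in $\chi$, so that Markov's inequality gives an exponential tail. It is also convex in $\chi^2$, so that its mean is controlled by that of a single outcome, where a one-dimensional integral suffices. Finally, its second-order term in $\theta$ is all that is needed for 2-designs. L\'evy's lemma, the Lipschitz estimate, the union bound, and the moment bound for designs all drop out, and no cited result takes their place.

The individual tools are known. For a single outcome we compare a random state with a Gaussian vector. This method is due to Bennett \textit{et al.}~\cite[Lemma~3]{bennett}, who applied it to projectors (see also~\cite[Lemma~III.5]{HLW}); we carry it out in full. The inequality between relative entropy and $\chi^2$ is classical~\cite{sason-verdu}, and a weaker form of it is already the first step in Ref.~\cite{NKWB}. Lowe and Nayak~\cite[Lemma~5.3]{lowe-nayak} bounded the tail of the whole $\chi^2$-divergence for a particular family of randomly rotated states, using concentration of measure on the unitary group. The transfer of moments from the Haar measure to designs follows Low~\cite{low}. What we add is the way of combining these tools, and the sharper bounds that result.

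We keep the order of Ref.~\cite{NKWB}. Section~\ref{sec:background} fixes the notation, Section~\ref{sec:macro} treats macroscopic states, and Section~\ref{sec:arbitrary} states the two concentration bounds and checks that they imply the original ones. The proofs are in the appendices. A reader interested only in the main theorem can go from Section~\ref{sec:background} to Theorem~\ref{th:haar} and Appendix~\ref{app:concentration}.

\section{Background}
\label{sec:background}

We work on a Hilbert space of finite dimension $d\ge2$, and logarithms are natural. A state is an operator $\rho\ge0$ of unit trace. An observation is described by a POVM, that is, a finite family $\povm{P}=\{P_x\}_x$ of positive semidefinite operators with $\sum_xP_x=\id$. As in Ref.~\cite{NKWB}, null elements are discarded. A PVM is a POVM made of mutually orthogonal projections. The notation $\povm{Q}\preceq\povm{P}$ means that $Q_y=\sum_xp(y|x)P_x$ for some conditional probability distribution $p(y|x)$.

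\subsection{Observational entropy}

The \textit{volume} of the outcome $x$ is $V_x=\Tr[P_x]>0$. With $p_x=\Tr[P_x\rho]$ and $0\log0=0$, the observational entropy (OE) of $\rho$ is
\begin{align}
S_{\povm{P}}(\rho)=-\sum_xp_x\log\frac{p_x}{V_x}\;.
\end{align}
Its largest value, $\log d$, is attained by the maximally mixed state. We measure the coarseness of $\povm{P}$ by its smallest volume, or by the corresponding fraction of the dimension:
\begin{align}
V=\min_xV_x\;,\qquad\kappa=\frac{V}{d}\in(0,1]\;.
\end{align}

A state $\macro$ is called \textit{macroscopic} for $\povm{P}$ when
\begin{align}\label{eq:macro}
\macro=\sum_x\frac{\Tr[P_x\macro]}{V_x}\,P_x\;.
\end{align}
The OE is never smaller than the von Neumann entropy, and the two agree exactly on the macroscopic states~\cite{BSS}. This fact explains the definition, but our proofs do not use it.

\section{Macroscopic initial states}
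\label{sec:macro}

Unitary evolution conserves the von Neumann entropy. If the initial state is macroscopic, the final OE is therefore at least the initial one~\cite{strasberg-winter}, and it is strictly larger unless the final state is macroscopic too. The following description of such states is Theorem~1 of Ref.~\cite{NKWB}.

\begin{theorem}[Macroscopic states]\label{th:macro}
The macroscopic states of a POVM $\povm{P}$ are exactly the states of the form $\sum_yc_y\Pi_y$, where $c_y\ge0$ and $\povm{\Pi}=\{\Pi_y\}_y$ is a PVM with $\povm{\Pi}\preceq\povm{P}$.
\end{theorem}

The original proof, like that of its extension to general priors~\cite{NWKB}, rests on Petz's theory of sufficiency. In Appendix~\ref{app:macro} we note instead that Eq.~\eqref{eq:macro} makes a sum of squares vanish, a device familiar from the study of fixed points of unital channels (for which see~\cite{AGG,kribs}). It follows that the range of each $P_x$ lies in an eigenspace of $\macro$. In particular, $\macro$ commutes with every $P_x$.

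\section{Arbitrary initial states}
\label{sec:arbitrary}

We now drop all assumptions on the initial state and draw the evolution $U$ at random. The subscript $H$ refers to the Haar measure on the unitary group. Our main result is the following. (Its proof is in Appendix~\ref{app:concentration}.)

\begin{theorem}[Haar-random evolutions]\label{th:haar}
Fix a state $\rho$ in dimension $d\ge2$ and a finite POVM $\povm{P}$ with smallest volume $V>0$. For every $\delta>0$,
\begin{align}
&\Prob_H\left\{S_{\povm{P}}(U\rho U^\dag)\le(1-\delta)\log d\right\}\nonumber\\
&\qquad\le2\exp\left[-\frac V4\left(d^{\delta/2}-d^{-\delta/2}\right)\right]\label{eq:haar}\\
&\qquad\le2\exp\left[-\frac14\,\delta\kappa d\log d\right].\label{eq:haar-simple}
\end{align}
\end{theorem}

Theorem~2 of Ref.~\cite{NKWB} bounds the same probability, under the same hypotheses, by
\begin{align}\label{eq:old-haar}
\frac4\kappa\exp\left[-\frac{1}{18\pi^3}\,\delta\kappa^2d\log d\right].
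\end{align}
Because $\kappa\le1$, this follows from Eq.~\eqref{eq:haar-simple} for all values of the parameters. It still follows if the logarithm in Eq.~\eqref{eq:old-haar} is read in base two, since the event does not depend on the base and $18\pi^3\ln2>4$.

\subsection{Large dimensions}

The example worked out in Ref.~\cite{NKWB} has $d=2^{128}$, $V=2^{90}$, and $\delta=2^{-5}$. The exponent found there is about $2^{44}$, whereas the exponent in Eq.~\eqref{eq:haar} is $\frac{15}{16}\,2^{90}$.

Along a sequence of systems and observations, the bound~\eqref{eq:haar-simple} tends to zero whenever
\begin{align}\label{eq:limit}
\delta\,V\log d\to\infty\;.
\end{align}
For fixed $\delta$ this holds even with $V=1$, while the asymptotic coarseness assumed in Ref.~\cite{NKWB} is $V=\Omega(d^{1/2+\tau})$ for some $\tau>0$. (At fixed $\delta$, convergence at a much slower rate can also be deduced from the dimension-independent bound on the information accessible from a random pure state~\cite{JRW}.) One may also take $\delta=s/\log d$ with $s>0$ fixed. The OE is then within $s$ of its maximum with probability tending to one, provided that $V\to\infty$, however slowly.

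\subsection{Evolutions drawn from a design}

Approximate designs imitate the low moments of the Haar measure and, unlike it, can be realized by short circuits. We use the same definition as Ref.~\cite{NKWB}, which is taken from Ref.~\cite{brandao}.

\begin{definition}\label{def:design}
For a distribution $\nu$ of unitaries, let $M_\nu(X)=\E_\nu[U^{\otimes2}X(U^\dag)^{\otimes2}]$. An ensemble $\mE$ is an \emph{$\ep$-approximate 2-design} when $\|M_{\mE}-M_H\|_\diamond\le2\ep/d^4$.
\end{definition}

\begin{theorem}[Approximate 2-designs]\label{th:design}
Let $\rho$ and $\povm{P}$ be as in Theorem~\ref{th:haar}, and let $\mE$ be an $\ep$-approximate 2-design in the sense of Definition~\ref{def:design}. For every $\delta>0$,
\begin{align}
&\Prob_{\mE}\left\{S_{\povm{P}}(U\rho U^\dag)\le(1-\delta)\log d\right\}\nonumber\\
&\qquad\le\frac{2(1+\ep)}{V(d^\delta-1)}\le\frac{2(1+\ep)}{\delta\kappa d\log d}\;.\label{eq:design}
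\end{align}
\end{theorem}

This implies Theorem~3 of Ref.~\cite{NKWB}, where the bound is $4(1+\ep)/(\delta\kappa^3d\log d)$. The implication again holds in either base, since $4\ln2>2$. In the example above, with $\ep<1$, Eq.~\eqref{eq:design} gives a probability below $2^{-91}$, against the $2^{-11}$ reported there. For bounded $\ep$, condition~\eqref{eq:limit} suffices for designs as well, and replaces the requirement $V=\Omega(d^{2/3+\tau})$.

\section{Conclusions}

The concentration of observational entropy near its maximum, for Haar-random evolutions and for approximate 2-designs, follows from one estimate: $\E_H\cosh(\theta\chi)\le e^{\theta^2/V}$ for $0\le\theta\le V/2$. Apart from convexity, this estimate uses only the fact that a random unit vector is the direction of a Gaussian vector. We have chosen brevity over optimal constants, and we do not claim that the exponents are the best possible. In particular, the proof treats every outcome as if it had the smallest volume and every state as if it were pure.

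\clearpage
\onecolumngrid
\appendix

\section{Macroscopic states from a sum of squares (Proof of Theorem~\ref{th:macro})}
\label{app:macro}

\begin{proof}[Proof of Theorem~\ref{th:macro}]
For a state $\macro$, put $b_x=\Tr[P_x\macro]/V_x$, so that Eq.~\eqref{eq:macro} reads $\macro=\sum_xb_xP_x$. If this holds, then, in the Hilbert--Schmidt norm,
\begin{align}
\sum_x\big\|(\macro-b_x\id)P_x^{1/2}\big\|_2^2
=\Tr[\macro^2]-2\sum_xb_x\Tr[P_x\macro]+\sum_xb_x^2V_x
=\Tr\Big[\macro\Big(\macro-\sum_xb_xP_x\Big)\Big]=0\;.
\end{align}
Hence $\macro P_x=b_xP_x$ for every $x$. Let $c_y$ be the distinct eigenvalues of $\macro$ and $\Pi_y$ its spectral projections. Then $\Pi_yP_x=P_x$ for the one $y$ with $c_y=b_x$, and $\Pi_yP_x=0$ for the others. Summing over $x$ gives $\Pi_y=\sum_{x:\,b_x=c_y}P_x$, so $\povm{\Pi}\preceq\povm{P}$.

Conversely, let $\macro=\sum_yc_y\Pi_y$ for a PVM with $\Pi_y=\sum_xp(y|x)P_x$. Given $x$, pick $y$ with $p(y|x)>0$. Since $p(y|x)P_x\le\Pi_y$, the range of $P_x$ lies in that of $\Pi_y$, and so $\macro P_x=c_yP_x$. Taking the trace shows that $c_y=b_x$. Summing $\macro P_x=b_xP_x$ over $x$ gives Eq.~\eqref{eq:macro}.
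\end{proof}

\section{Concentration from one exponential moment}
\label{app:concentration}

\subsection{From observational entropy to a mean square}

Define
\begin{align}
p_x=\Tr[U\rho U^\dag P_x]\;,\qquad q_x=\frac{V_x}{d}\;,\qquad r_x=\frac{p_x}{q_x}-1\;,\qquad\chi=\Big(\sum_xq_xr_x^2\Big)^{1/2}\;.
\end{align}
Both $\{p_x\}$ and $\{q_x\}$ are probability distributions. By concavity of the logarithm,
\begin{align}
\log d-S_{\povm{P}}(U\rho U^\dag)=\sum_xp_x\log\frac{p_x}{q_x}\le\log\sum_x\frac{p_x^2}{q_x}=\log(1+\chi^2)\;.
\end{align}
In both theorems, it is therefore enough to bound the probability that $\chi^2\ge d^\delta-1$.

\subsection{Haar-random unitaries (Proof of Theorem~\ref{th:haar})}

\begin{lemma}\label{lem:cosh}
For every state $\rho$ and all $0\le\theta\le V/2$, we have $\E_H\cosh(\theta\chi)\le e^{\theta^2/V}$.
\end{lemma}

\begin{proof}
The function $t\mapsto\cosh(\theta\sqrt t)$ is a power series in $t$ with nonnegative coefficients, hence convex for $t\ge0$. Thus
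\begin{align}
\cosh(\theta\chi)\le\sum_xq_x\cosh(\theta r_x)\;,
\end{align}
and it suffices to show that $\E_H\,e^{\pm\theta r_x}\le e^{\theta^2/V_x}$ for each $x$. This expectation is convex in $\rho$, so we may take $\rho$ pure.

Work in an eigenbasis of $P_x$, whose eigenvalues $a_i\in[0,1]$ sum to $V_x$. Let $g\in\mathbb{C}^d$ be a standard complex Gaussian vector, so that the $|g_i|^2$ are independent exponential variables of mean one. Its direction $\psi=g/\|g\|$ is uniformly distributed, so we may realize $p_x$ as $\langle\psi|P_x|\psi\rangle$. Since $\|g\|^2$ is independent of $\psi$ and has mean $d$,
\begin{align}
V_xr_x=d\,\langle\psi|P_x|\psi\rangle-V_x=\E\Big[\sum_ia_i\big(|g_i|^2-1\big)\,\Big|\,\psi\Big]\;.
\end{align}
Put $\lambda=\pm\theta/V_x$, so that $|\lambda|\le1/2$. Jensen's inequality and $\E\,e^{z|g_i|^2}=1/(1-z)$, valid for $z<1$, give
\begin{align}
\E_H\,e^{\pm\theta r_x}\le\E\,e^{\lambda\sum_ia_i(|g_i|^2-1)}=\prod_i\frac{e^{-\lambda a_i}}{1-\lambda a_i}\le e^{\lambda^2\sum_ia_i^2}\le e^{\lambda^2V_x}=e^{\theta^2/V_x}\;.
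\end{align}
In the second inequality we used $-z-\log(1-z)=\sum_{k\ge2}z^k/k\le z^2$ for $|z|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:haar}]
Let $\xi=\sqrt{d^\delta-1}$ and $\theta=\frac12V\xi d^{-\delta/2}$. Then $\theta\le V/2$ and $\theta/V\le\xi/2$. By Markov's inequality and Lemma~\ref{lem:cosh},
\begin{align}
\Prob_H\{\chi\ge\xi\}\le\frac{e^{\theta^2/V}}{\cosh(\theta\xi)}\le2e^{-\theta\xi/2}=2\exp\left[-\frac V4\left(d^{\delta/2}-d^{-\delta/2}\right)\right].
\end{align}
This is Eq.~\eqref{eq:haar}. Equation~\eqref{eq:haar-simple} follows from $d^{\delta/2}-d^{-\delta/2}=2\sinh(\frac12\delta\log d)\ge\delta\log d$.
\end{proof}

\subsection{Approximate 2-designs (Proof of Theorem~\ref{th:design})}

\begin{proof}[Proof of Theorem~\ref{th:design}]
Lemma~\ref{lem:cosh} gives $1+\frac12\theta^2\,\E_H\chi^2\le e^{\theta^2/V}$. Letting $\theta\to0$, we obtain $\E_H\chi^2\le2/V$. Next,
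\begin{align}
1+\chi^2=\Tr\big[K\,(U\rho U^\dag)^{\otimes2}\big]\;,\qquad\text{where}\qquad0\le K=\sum_x\frac{P_x\otimes P_x}{q_x}\le\frac1\kappa\sum_xP_x\otimes\id=\frac{\id\otimes\id}{\kappa}\;.
\end{align}
By Definition~\ref{def:design}, the trace norm of $(M_{\mE}-M_H)(\rho^{\otimes2})$ is at most $2\ep/d^4$. Therefore
\begin{align}
\E_{\mE}\chi^2=\E_H\chi^2+\Tr\big[K\,(M_{\mE}-M_H)(\rho^{\otimes2})\big]\le\frac2V+\frac{2\ep}{\kappa d^4}\le\frac{2(1+\ep)}{V}\;.
\end{align}
Markov's inequality at the level $d^\delta-1\ge\delta\log d$ now gives Eq.~\eqref{eq:design}.
\end{proof}

\end{document}
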